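\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Closeness Testing of Discrete Distributions\\ with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Diakonikolas, Valiant and Valiant showed that deciding whether two distributions on $n$ elements are equal or $\eps$-far in $\ell_1$ takes $\Theta(\max\{n^{2/3}/\eps^{4/3},n^{1/2}/\eps^2\})$ mutually independent samples. We prove that the same number of samples suffices when they are only $O(\log N/\log\log N)$-wise independent, where $N=n/\eps^2$. For $\eps\ge n^{-1/4}$ this much independence is necessary.

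More generally, we determine the sample complexity under $k$-wise independence for every $k\ge2$. With $d=\lfloor k/2\rfloor$, it is
\[
\Theta\left(\max\left\{\frac{n^{2/3}}{\eps^{4/3}},\ \frac{n^{1/2}}{\eps^2},\ \frac1{d^{1/3}}\Big(\frac n{\eps^2}\Big)^{\frac{2d}{3d-1}}\right\}\right),
\]
with constants that do not depend on $n$, $\eps$ or $k$. The tester runs in linear time. It also attains the optimal sample size for error probability $\delta$ under $O(\log(1/\delta)\log(N/\delta))$-wise independence.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{closeness testing}, one receives samples from two unknown distributions $p$ and $q$ on $n$ elements and has to tell $p=q$ from $\|p-q\|_1\ge\eps$. Chan, Diakonikolas, Valiant and Valiant~\cite{CDVV14} found the sample complexity of this problem up to a constant factor. Their theorem assumes that all the samples are mutually independent. We ask how much of this assumption the theorem needs.

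The usual way to measure independence is to require it only of every $k$ variables at a time. Such samples arise, for example, when the positions at which two data sets are read come from a $k$-wise independent hash function. Some tasks are insensitive to this change. Pairwise independence is enough to learn a distribution from $O(n/\eps^2)$ samples. The $\ell_2$ tester of~\cite{CDVV14} is analyzed through the mean and variance of a quadratic, so it needs only $4$-wise independence. Optimal $\ell_1$ testers are different. They use the sample itself to discount the heavy elements, and the resulting statistics are not polynomials of low degree.

\smallskip
\emph{We determine the sample complexity of closeness testing under $k$-wise independence, up to an absolute constant, for all $n$, $\eps$ and $k\ge2$.} The bound of~\cite{CDVV14} survives with sublogarithmic independence. For fixed $\eps$, no constant amount of independence is enough: as $k$ runs through $2,4,6,8,\dots$, the exponent of $n$ runs through $1,\frac45,\frac34,\frac8{11},\dots$ and tends to $\frac23$.

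\medskip
\noindent{\bf Related Work.}
The first sublinear closeness tester is due to Batu et al.~\cite{BFRSW13}, and Valiant~\cite{Val11} proved that its exponent $2/3$ is optimal. Theorem~1 of~\cite{CDVV14} states that, for independent samples and error probability $1/3$, the sample complexity is
\begin{equation}\label{eq:cdvv}
\Theta\big(\max\{n^{2/3}/\eps^{4/3},\ n^{1/2}/\eps^2\}\big).
\end{equation}
Diakonikolas and Kane~\cite{DK16} gave another proof by reduction to $\ell_2$ testing. For error probability $\delta$ and $L=\ln(1/\delta)$, Diakonikolas, Gouleakis, Kane, Peebles and Price~\cite[Theorem~1.2]{DGKPP21} obtained the tight bound
\begin{equation}\label{eq:dgkpp}
\Theta\big(n^{2/3}L^{1/3}/\eps^{4/3}+(\sqrt{nL}+L)/\eps^2\big);
\end{equation}
see also~\cite{CS22}. Other refinements treat unequal sample sizes~\cite{BV15,DK16}, local rates~\cite{LCS22} and tolerance~\cite{CJKL22}. The papers~\cite{AS20,GPSV25} allow samples that are not identically distributed. All of these works assume mutual independence. We know of no earlier sublinear $\ell_1$ closeness tester for $k$-wise independent samples with constant $k$, and of no lower bound that depends on $k$.

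Several of our tools have precedents. Our statistic is a damped version of the one in~\cite{CDVV14}, and we follow that paper in conditioning on the total count of an element. Taylor expansion of band-limited functions was used to analyze bounded independence by Kane, Nelson and Woodruff~\cite{KNW10a} and by Diakonikolas, Kane and Nelson~\cite{DKN10}. Occupancy counts under bounded independence are studied in~\cite{KNW10b}. In the lower bound, masking by heavy elements and moment matching follow~\cite{BFRSW13,Val11}. Mixing two allocation rules so that their low moments cancel is a device used by P\u{a}tra\c{s}cu and Thorup~\cite{PT16} for hash functions. Our passage from constant $\eps$ to general $\eps$ is a form of domain compression~\cite{ACHST20}.

\medskip
\noindent{\bf Notation.}
Throughout, $n\ge2$, $0<\eps\le1$ and $N=n/\eps^2$, and $p,q$ are distributions on $[n]=\{1,\dots,n\}$. A \emph{$k$-wise independent sample of size $m$} from $(p,q)$ is a family $x_1,\dots,x_m,y_1,\dots,y_m$ in which each $x_j$ has law $p$, each $y_j$ has law $q$, and every set of at most $k$ of the $2m$ variables is independent. The joint law is otherwise arbitrary and is unknown to the tester. Let $m_k(n,\eps)$ be the least $m$ for which some algorithm tells $p=q$ from $\|p-q\|_1\ge\eps$ with probability at least $2/3$ under every such law. The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

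\medskip
\noindent{\bf Our Results.}
The main theorem gives the full trade-off between samples and independence.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $d=\lfloor k/2\rfloor$. Then
\[
m_k(n,\eps)=\Theta\Big(\max\Big\{N^{2/3},\ \sqrt n/\eps^2,\ d^{-1/3}N^{\frac{2d}{3d-1}}\Big\}\Big),
\]
where the implied constants are absolute. The upper bound is attained by a tester whose running time is linear in the sample size.
\end{theorem}

Here arithmetic operations, square roots and sines have unit cost. The third term equals $N^{2/3}(N^{2/(3d-1)}/d)^{1/3}$, so for large $k$ the theorem reduces to~\eqref{eq:cdvv}. It also locates the point at which this happens.

\begin{corollary}\label{cor:threshold}
Fix $\gamma>0$, let $N\to\infty$, and let $k=\lfloor\gamma\ln N/\ln\ln N\rfloor$. If $\gamma>4/3$, then $m_k(n,\eps)$ has the order~\eqref{eq:cdvv}. If $\gamma<4/3$ and $\eps\ge n^{-1/4}$, then it exceeds~\eqref{eq:cdvv} by an unbounded factor.
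\end{corollary}

Indeed, for this $k$ we have $N^{2/(3d-1)}/d=(\ln N)^{4/(3\gamma)-1+o(1)}$, and $N^{2/3}\ge\sqrt n/\eps^2$ when $\eps\ge n^{-1/4}$.

The second theorem weakens the independence assumption in the high-probability bound~\eqref{eq:dgkpp}.

\begin{theorem}\label{thm:hp}
Let $0<\delta\le1/3$ and $L=\ln(1/\delta)$. There is a linear-time closeness tester with sample size $O(N^{2/3}L^{1/3}+(\sqrt{nL}+L)/\eps^2)$ that errs with probability at most $\delta$ on every $k$-wise independent sample, provided $k\ge CL\ln(N/\delta)$.
\end{theorem}

The sample size in Theorem~\ref{thm:hp} is optimal by~\eqref{eq:dgkpp}. We do not claim that its value of $k$ is optimal.

\medskip
\noindent{\bf The damping approach.}
We multiply each term of the statistic of~\cite{CDVV14} by $1-\sin(y)/y$, where $y=\sqrt{S/\Lambda}$, $S$ is the number of occurrences of the element, and $\Lambda$ is a parameter. The resulting weight is band-limited as a function of $\sqrt S$, the scale on which Poisson noise has constant size. Each term is therefore close to a polynomial of degree $d$, whatever the probability of the element, and $2d$-wise independence controls the variance of the sum of these polynomials. For $\Lambda\ge\max\{1,m/n\}$ the analysis compares
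\[
\text{the signal }\frac{m^2}{N\Lambda},\qquad
\text{the noise }\sqrt{\frac m\Lambda},\qquad
\text{the approximation error }\frac m\Lambda\Big(\frac C{d\Lambda}\Big)^{\frac{d-1}2}.
\]
Balancing them gives the upper bound. For the lower bound we show that dependence among the samples of heavy elements can imitate a signal of the size of the third quantity, against any tester.

\medskip
\noindent{\bf Structure of the paper.}
Section~\ref{sec:upper} describes the tester and proves the upper bound of Theorem~\ref{thm:main}. Section~\ref{sec:hp} proves Theorem~\ref{thm:hp}. Section~\ref{sec:lower} proves the lower bound of Theorem~\ref{thm:main}.

\medskip
\noindent{\bf Remark.}
Poissonization remains available in the following form. Take a $k$-wise independent sample of size $3m$ and, for the analysis only, extend both sequences indefinitely by fresh independent draws. Draw independent $M,M'\sim\Poi(m)$. Let $X_i$ count the occurrences of $i$ in $x_1,\dots,x_M$, and let $Y_i$ count those in $y_1,\dots,y_{M'}$. The tester can compute these counts unless $\max\{M,M'\}>3m$, which has probability at most $2e^{-m}$. In that case it answers arbitrarily.

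We write $\E$ for expectation under the actual law, and $\E_0,\Var_0$ for the law under which all the $X_i\sim\Poi(mp_i)$ and $Y_i\sim\Poi(mq_i)$ are independent. Given $M$ and $M'$, a polynomial of degree at most $k$ in the counts is a sum of functions of at most $k$ samples. Hence
\begin{equation}\label{eq:match}
\E P=\E_0P\qquad\text{for every polynomial $P$ of degree at most $k$ in the counts.}
\end{equation}

\section{Closeness testing with limited independence}\label{sec:upper}

For $\Lambda\ge1$ define
\[
w(x)=\frac1x\left(1-\frac{\sin\sqrt{x/\Lambda}}{\sqrt{x/\Lambda}}\right),\qquad w(0)=\frac1{6\Lambda}.
\]
The tester is as follows, where $c_0$ is the absolute constant of Lemma~\ref{lem:meanvar}.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
Input: parameters $m$ and $\Lambda$, and the Poissonized counts $X_i,Y_i$.
\begin{enumerate}
\item Compute $Z=\sum_i\big((X_i-Y_i)^2-X_i-Y_i\big)\,w(X_i+Y_i)$.
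\item Set $A_0=m^2\eps^2/(n\Lambda+2m)$. Answer DIFFERENT if $Z>c_0A_0/2$, and EQUAL otherwise.
\end{enumerate}}}
\medskip

\noindent Unseen elements contribute zero, so the running time is linear.

\begin{proposition}\label{prop:upper}
There are absolute constants $C_2,C_3$ with the following property. Let $d\ge2$,
\[
m\ge C_3\max\Big\{N^{2/3},\ \frac{\sqrt n}{\eps^2},\ d^{-1/3}N^{\frac{2d}{3d-1}}\Big\},\qquad
\Lambda=\max\Big\{1,\ \frac mn,\ \frac{C_2}dN^{\frac2{3d-1}}\Big\}.
\]
Then the tester errs with probability at most $1/3$ on every $2d$-wise independent sample of size $3m$.
\end{proposition}

This is the upper bound of Theorem~\ref{thm:main} for $d\ge2$. For $d=1$ the claimed bound is $O(N)$. Pairwise independence gives $\E\|\hat p-p\|_1\le\sum_i\sqrt{p_i/m}\le\sqrt{n/m}$ for the empirical distribution $\hat p$, so it suffices to compare $\|\hat p-\hat q\|_1$ with $\eps/2$.

To prove the proposition, put
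\begin{gather*}
D_i=X_i-Y_i,\qquad S_i=X_i+Y_i,\qquad \Psi_i=(D_i^2-S_i)w(S_i),\\
\mu_i=m(p_i-q_i),\qquad \lambda_i=m(p_i+q_i),\qquad
a_i=\frac{\mu_i^2}{\Lambda+\lambda_i},\qquad b_i=\frac{\lambda_i}{\Lambda+\lambda_i}.
\end{gather*}
We discard elements with $\lambda_i=0$, and drop the index when considering one element. Let $A=\sum_ia_i$, $B=\sum_ib_i$ and $\bar Z=\E_0Z$. Since $\sum_i\lambda_i=2m$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:AB}
B\le\min\{n,2m/\Lambda\},\qquad\text{and}\qquad A\ge A_0\ \text{ if }\ \|p-q\|_1\ge\eps.
\end{equation}

We first record the properties of the weight.

\begin{lemma}\label{lem:weight}
For $x\ge0$ we have $c/(\Lambda+x)\le w(x)\le C/(\Lambda+x)$ and $|w'(x)|\le C/(\Lambda+x)^2$. For every integer $r\ge1$,
\[
\frac{|w^{(r)}(x)|}{r!}\le\frac{C^r}{\Lambda+x}\,\big(r^2\Lambda(x+r^2)\big)^{-r/2}.
\]
\end{lemma}

\begin{proof}
We have $w(x)=f(x/\Lambda)/\Lambda$ for the entire function
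\[
f(z)=\frac{\sqrt z-\sin\sqrt z}{z^{3/2}}=\sum_{j\ge0}\frac{(-z)^j}{(2j+3)!}.
\]
On $[0,\infty)$ this function is positive, $xf(x)\to1$ as $x\to\infty$, and $x^2f'(x)$ is bounded. This gives the first two claims.

For complex $z$ we have $|f(z)|\le Ce^{|\operatorname{Im}\sqrt z|}/(1+|z|)$. Apply Cauchy's estimate on a circle centered at $x\ge0$. If $x\ge4r^2$, take radius $r\sqrt x\le x/2$. On this circle $|\sqrt z-\sqrt x|\le r$, so $|f|\le Ce^r/(1+x)$. If $x<4r^2$, take radius $r^2$. On this circle $|f|\le Ce^{3r}\le C^r/(1+x)$. In both cases the radius is at least $r\sqrt{(x+r^2)/5}$, so
\[
|f^{(r)}(x)|/r!\le C^r(1+x)^{-1}\big(r^2(x+r^2)\big)^{-r/2}.
\]
Rescaling and using $\Lambda\ge1$ gives the last claim.
\end{proof}

Next we bound the mean and variance under full independence.

\begin{lemma}\label{lem:meanvar}
There is an absolute constant $c_0>0$ such that $\E_0\Psi\ge c_0a$. Moreover $\E_0\Psi=0$ if $\mu=0$, and $\Var_0\Psi\le C(a+b)$.
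\end{lemma}

\begin{proof}
Given $S$, the variable $D$ is a sum of $S$ independent signs of mean $\mu/\lambda$. Thus $\E_0[D^2-S\mid S]=S(S-1)\mu^2/\lambda^2$, and for bounded $g$,
\begin{equation}\label{eq:shift}
\E_0[(D^2-S)g(S)]=\mu^2\,\E_0\,g(S+2).
\end{equation}
Take $g=w$. The claims about the mean follow from Lemma~\ref{lem:weight} and Jensen's inequality.

Increasing $X$ or $Y$ by one changes $\Psi$ by
\[
\pm2Dw(S+1)+(D^2-S)\big(w(S+1)-w(S)\big).
\]
Since $|D^2-S|\le S(|D|+1)$, this is at most $C(|D|+1)/(\Lambda+S)$ in absolute value. The Poisson Poincar\'e inequality states that $\Var g(X)\le\alpha\E(g(X+1)-g(X))^2$ for $X\sim\Poi(\alpha)$. Applying it in each variable and then using~\eqref{eq:shift}, we get
\[
\Var_0\Psi\le C\lambda\,\E_0\frac{D^2+1}{(\Lambda+S)^2}
=C\lambda\left(\mu^2\,\E_0\frac1{(\Lambda+S+2)^2}+\E_0\frac{S+1}{(\Lambda+S)^2}\right).
\]
We have $\E_0\frac1{(S+1)(S+2)}\le\lambda^{-2}$ and $\E_0\frac1{S+1}\le\lambda^{-1}$. So the last two expectations are at most $\max\{\Lambda,\lambda\}^{-2}$ and $\max\{\Lambda,\lambda\}^{-1}$ respectively, which proves the variance bound.
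\end{proof}

The key step replaces $\Psi$ by a polynomial. The polynomial depends on the unknown $\lambda$, which is harmless because it appears only in the analysis. Let $r=d-1\ge1$ and define
\[
Q=(D^2-S)\sum_{j=0}^{r-1}\frac{w^{(j)}(\lambda)}{j!}(S-\lambda)^j .
\]
Its degree in $(X,Y)$ is at most $d$.

\begin{lemma}\label{lem:approx}
There is an absolute constant $C_1$ such that, with $\eta=(C_1/(r\Lambda))^{r/2}$, every $2d$-wise independent sample satisfies
\[
\E|\Psi-Q|\le\eta(a+b).
\]
The same bound holds for $\E_0$, and $\E_0(\Psi-Q)^2\le\eta^2(a^2+b)$.
\end{lemma}

\begin{proof}
The Taylor remainder of $w$ at $S$ is
\[
r(S-\lambda)^r\int_0^1(1-\theta)^{r-1}\frac{w^{(r)}(x_\theta)}{r!}\,d\theta,
\qquad x_\theta=\lambda+\theta(S-\lambda).
\]
Here $x_\theta\ge\min\{S,\lambda\}$ and $x_\theta+r^2\ge(1-\theta)(\lambda+r^2)$. Since $r\int_0^1(1-\theta)^{r/2-1}d\theta=2$, Lemma~\ref{lem:weight} gives
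\[
|\Psi-Q|\le\frac{|D^2-S|}{\Lambda+\min\{S,\lambda\}}\cdot
\frac{C^r|S-\lambda|^r}{(r^2\Lambda(\lambda+r^2))^{r/2}}.
\]
If $S\ge\lambda/2$, the first factor is at most $2(D^2+S)/(\Lambda+\lambda)$. If $S<\lambda/2$, it is at most
\[
\frac{S^2}{\Lambda+S}\le\frac{(\lambda/2)^2}{\Lambda+\lambda/2}\le\frac{2(S-\lambda)^2}{\Lambda+\lambda}.
\]
Let $V=|X-\E X|+|Y-\E Y|$, which bounds both $|D-\mu|$ and $|S-\lambda|$. We obtain the pointwise inequality
\begin{equation}\label{eq:pointwise}
|\Psi-Q|\le\frac{C^r(\mu^2+\lambda+V+V^2)\,V^r}{(\Lambda+\lambda)\,(r^2\Lambda(\lambda+r^2))^{r/2}}.
\end{equation}

We now bound the moments of $V$. All cumulants of $\Poi(\alpha)$ equal $\alpha$. For even $j$, its $j$th central moment is therefore $\sum_{h=1}^{j/2}s(j,h)\alpha^h$, where $s(j,h)$ counts the partitions of $[j]$ into $h$ blocks of size at least two. As $s(j,h)\le h^j/h!\le e^jj^{j-h}$, this moment is at most $e^j\alpha j^{j/2}(\alpha+j)^{j/2-1}$. Treating odd $j$ by Cauchy--Schwarz between $j-1$ and $j+1$, we find
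\begin{equation}\label{eq:moments}
\E_0V^j\le C^j\lambda\,\big(j(\lambda+j)\big)^{j/2-1}\qquad(j\ge2).
\end{equation}
For $j\le2d$ the derivation uses only even central moments of $X$ and $Y$ of order at most $2d$. By~\eqref{eq:match}, the same bound then holds for $\E V^j$.

Put $H=\sqrt{r(\lambda+r)}\ge1$. For $2\le j\le2r+4$, the right side of~\eqref{eq:moments} is at most $C^r\lambda H^{j-2}\le C^rH^j$. Also $\E V\le(\E V^2)^{1/2}\le CH$. Since $r+2\le2d$,
\begin{align*}
\E\big[(\mu^2+\lambda+V+V^2)V^r\big]&\le C^rH^r(\mu^2+\lambda),\\
\E_0\big[(\mu^2+\lambda+V+V^2)^2V^{2r}\big]&\le C^rH^{2r}(\mu^4+\lambda H^2),
\end{align*}
and the first line holds for $\E_0$ too. Substitute these bounds in~\eqref{eq:pointwise}. The lemma follows from $H^2/(r^2\Lambda(\lambda+r^2))\le1/(r\Lambda)$ and $H^2\le r^2(\Lambda+\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\theta=\sqrt{2C_1/C_2}$. We take $C_3\ge C_2\ge1$, with $C_2$ so large that $\theta\le1/2$. Since $r\ge d/2$, we have $\eta\le\theta^rN^{-(d-1)/(3d-1)}$. The assumptions on $m$ and $\Lambda$ now give
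\begin{equation}\label{eq:params}
\eta\le\theta,\qquad
\frac{\eta N}m\le\frac{2^{-r}d^{1/3}}{C_3}\le\frac1{C_3},\qquad
\frac{N^2\Lambda}{m^3}\le\frac{C_2}{C_3^2},\qquad \Lambda\le m.
\end{equation}

Let $Z'=\sum_iQ_i$. Its square has degree at most $2d$. By~\eqref{eq:match} and Lemmas~\ref{lem:meanvar} and~\ref{lem:approx},
\[
\Var Z'=\sum_i\Var_0Q_i\le C(A+B)+2\eta^2(A^2+B).
\]
Both $\E|Z-Z'|$ and $|\E Z'-\bar Z|=|\E_0(Z'-Z)|$ are at most $\eta(A+B)$. Therefore
\[
\E|Z-\bar Z|\le4\eta(A+B)+C\sqrt{A+B}.
\]

If $p=q$, then $\bar Z=A=0$. If $\|p-q\|_1\ge\eps$, then $\bar Z\ge c_0A\ge c_0A_0$. In either case an error requires $|Z-\bar Z|\ge c_0\max\{A,A_0\}/2$. By Markov's inequality, the error probability is at most
\[
2e^{-m}+C\left(\eta+\frac{\eta B}{A_0}+\frac{\sqrt B}{A_0}+\frac1{\sqrt{A_0}}\right).
\]
Since $\Lambda\ge m/n$, we have $A_0\ge m^2/(3N\Lambda)$. By~\eqref{eq:AB} and $\Lambda\le m$,
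\[
\frac B{A_0}\le\frac{6N}m,\qquad
\frac{\max\{1,\sqrt B\}}{A_0}\le\frac{\sqrt{2m/\Lambda}}{A_0}\le\sqrt{\frac{18N^2\Lambda}{m^3}}.
\]
By~\eqref{eq:params}, the error probability is below $1/3$ once we choose first $C_2$ and then $C_3$ large enough.
\end{proof}

\section{Testing with high probability}\label{sec:hp}

For Theorem~\ref{thm:hp} we run the same tester with $\Lambda=1$. We bound a high moment of $Z$ under full independence, and transfer the bound through a polynomial of larger degree. In this section $\|F\|_\ell=(\E_0|F|^\ell)^{1/\ell}$.

\begin{lemma}\label{lem:conc}
If $\Lambda=1$, then $\|Z-\bar Z\|_\ell\le C(\sqrt{\ell(A+B)}+\ell)$ for all $\ell\ge2$.
\end{lemma}

\begin{proof}
Fix an element. Put $\gamma=\mu/\lambda$, $G=D-\gamma S$ and $g(x)=x(x-1)w(x)$. Then
\[
\Psi=\gamma^2g(S)+2\gamma Sw(S)\,G+w(S)\big(G^2-\E_0[G^2\mid S]\big).
\]
Given $S$, the variable $G$ is centered and subgaussian with variance proxy $S$. Also $Sw(S)\le C$. So, conditionally on $S$, the second term is subgaussian with proxy $C\gamma^2S$. The third term is centered and subexponential with constant scale, and it vanishes if $S=0$. By Cauchy--Schwarz, for $|z|\le c$,
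\[
\E_0\big[e^{z(\Psi-\E_0\Psi)}\mid S\big]\le
\exp\Big(z\gamma^2\big(g(S)-\E_0g(S)\big)+Cz^2\gamma^2S+Cz^2\one_{S\ge1}\Big).
\]

By Lemma~\ref{lem:weight}, $g$ is $C$-Lipschitz. Consequently $\E_0e^{u(g(S)-\E_0g(S))}\le e^{C\lambda u^2}$ for $|u|\le1$. To see this, replace $S$ by a sum of $J$ independent Bernoulli$(\lambda/J)$ variables. Each increment of the Doob martingale is a bounded predictable multiple of a centered Bernoulli variable, and contributes a factor at most $e^{Cu^2\lambda/J}$. Then let $J\to\infty$.

H\"older's inequality with three factors now gives, for $|z|\le c$,
\[
\ln\E_0e^{z(\Psi-\E_0\Psi)}\le Cz^2\big(\gamma^2\lambda+\min\{1,\lambda\}\big)\le Cz^2(a+b).
\]
The last step uses $\gamma^2\lambda\le2a$ if $\lambda\ge1$, and $\gamma^2\lambda\le\lambda\le2b$ otherwise. Summing over the elements yields $\ln\E_0e^{z(Z-\bar Z)}\le Cz^2(A+B)$ for $|z|\le c$. The lemma follows by integrating the resulting Bernstein tail bound.
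\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Let $m=\lceil K(N^{2/3}L^{1/3}+(\sqrt{nL}+L)/\eps^2)\rceil$, let $\ell$ be an even integer in $[L+2,L+4]$, and let $r=\lceil K'(\ell+\ln(nm))\rceil$. Here $K,K'$ are large absolute constants. We use $\ell(r+1)$-wise independence, and $\ell(r+1)=O(L\ln(N/\delta))$. Define $Q_i$ and $Z'=\sum_iQ_i$ as before, with this $r$.

Since $\ell\le r$, inequality~\eqref{eq:moments} gives $\|V^j\|_\ell\le(Cr\ell(\lambda+r^2))^{j/2}$ for $r\le j\le r+2$. By~\eqref{eq:pointwise} and $|\mu|\le\lambda\le2m$,
\[
\|\Psi-Q\|_\ell\le C^r\Big(\frac\ell r\Big)^{r/2}\,
\frac{\mu^2+\lambda+r\ell(\lambda+r^2)}{1+\lambda}\le m\Big(\frac{C\ell}r\Big)^{r/2}.
\]
For large $K'$ it follows that $\|Z-Z'\|_\ell\le1$. Hence $\|Z'-\bar Z\|_\ell\le C(\sqrt{\ell(A+B)}+\ell)$ by Lemma~\ref{lem:conc}. By~\eqref{eq:match}, the polynomial $(Z'-\bar Z)^\ell$ has the same expectation under the actual law. Also, Lemma~\ref{lem:approx} gives $\E|Z-Z'|\le4m(C_1/r)^{r/2}\le\delta/3$. Two applications of Markov's inequality show that, with probability at least $1-2\delta/3$,
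\begin{equation}\label{eq:dev}
|Z-\bar Z|\le C\big(\sqrt{L(A+B)}+L\big).
\end{equation}

If $m\ge n$, then $A_0\ge m\eps^2/3$ and $B\le n$. If $m<n$, then $A_0\ge m^2/(3N)\ge K\sqrt{mL}/3$, while $B\le2m$ and $L\le m$. In both cases $A_0\ge cK(\sqrt{LB}+L)$. For large $K$, the right side of~\eqref{eq:dev} is thus below $c_0\max\{A,A_0\}/2$, and the answer is correct. Poissonization fails with probability at most $2e^{-m}\le\delta/3$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Independent samples are $k$-wise independent. So the first two terms in Theorem~\ref{thm:main} are lower bounds by~\eqref{eq:cdvv}, and it remains to prove the following.

\begin{proposition}\label{prop:lower}
For every $d\ge1$, we have $m_{2d+1}(n,\eps)\ge c\,d^{-1/3}N^{2d/(3d-1)}$.
\end{proposition}

The far instances will have fully independent samples. In the instances with $p=q$, we alter the law of the counts of some heavy elements while preserving their first $d$ moments. These alterations add up to an imitation of the far instance. We construct the alterations first, and then realize them by $(2d+1)$-wise independent samples.

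\subsection{Perturbations with vanishing moments}

We identify a signed measure $F$ on $\{0,1,2,\dots\}^2$ with its generating function $\sum F(x,y)u^xv^y$, so that products are convolutions. Put
\[
\phi=u-v,\qquad\sigma=u+v-2,\qquad P_t=e^{t\sigma}=\Poi(t)\otimes\Poi(t).
\]
Write $F\equiv G$ if $F$ and $G$ give the same integral to every polynomial of total degree at most $d$. Equivalently, their generating functions have the same Taylor polynomial of degree $d$ at $(1,1)$. In this section we use the norms
\[
\|F\|_\infty=\max_{x,y}|F(x,y)|,\qquad
\|F\|_{(t)}^2=\sum_{x,y}\frac{F(x,y)^2}{P_t(x,y)}.
\]
For the second norm, the inner product of $e^{\alpha(u-1)+\beta(v-1)}P_t$ and $e^{\alpha'(u-1)+\beta'(v-1)}P_t$ is $e^{(\alpha\alpha'+\beta\beta')/t}$. Comparing coefficients shows that the measures $\phi^i\sigma^jP_t$ are orthogonal, with
\begin{equation}\label{eq:orth}
\|\phi^i\sigma^jP_t\|_{(t)}^2=i!\,j!\,(2/t)^{i+j}.
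\end{equation}

\begin{definition}
An \emph{atom} of integer level $t\ge1$ and width $W\ge0$ is a signed measure $\Delta\equiv0$ on $\{0,1,2,\dots\}^2$ that is supported in $[t-W,t]^2$. Its \emph{price} is
\[
\price(\Delta)=t^2e^{8W^2/t}\|\Delta\|_\infty.
\]
\end{definition}

The price will bound the expected number of samples spent on realizing the atom. For $j>d$, the measure $\phi^j$ is an atom of level $j$ and width $j$, with price at most $C^j$. To handle $\phi^2$ when $d\ge2$, we need to reproduce given moments inside a small box.

\begin{lemma}\label{lem:local}
For each real $t\ge1$ there is a linear map $\Pi_t$ with the following properties. The measure $\Pi_tF$ is supported in
\[
\mathcal B_t=\{(x,y):|x-t|,|y-t|\le2d+6\sqrt{td}\},
\]
and $\Pi_tF\equiv F$. If $F\equiv G$, then $\Pi_tF=\Pi_tG$ and
\[
\|\Pi_tF\|_{(t)}\le2\|G\|_{(t)},\qquad\|\Pi_tF\|_\infty\le C^d\|G\|_{(t)}/t.
\]
\end{lemma}

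\begin{proof}
Let $h_j$ be the orthonormal Charlier polynomials for $\Poi(t)$. Thus $h_j$ is the density of $\sqrt{t^j/j!}\,(u-1)^je^{t(u-1)}$ with respect to $\Poi(t)$, and
\[
(x-t)h_j=\sqrt{t(j+1)}\,h_{j+1}+jh_j+\sqrt{tj}\,h_{j-1}.
\]
Let $h(x,y)$ have total degree at most $d$, and let $\|h\|$ be its norm in $L^2(P_t)$. The recurrence gives $\|(x-t)h\|\le(d+3\sqrt{td})\|h\|$, and likewise for $y$. By Chebyshev's inequality for the measure $h^2P_t$,
\begin{equation}\label{eq:box}
\int_{\mathcal B_t}h^2\,dP_t\ge\tfrac12\|h\|^2.
\end{equation}
By Fourier inversion, every coefficient of $\sqrt{t^j/j!}\,(u-1)^je^{t(u-1)}$ has absolute value at most
\[
\sqrt{\frac{t^j}{j!}}\int_{-\pi}^{\pi}|\theta|^je^{-2t\theta^2/\pi^2}\,\frac{d\theta}{2\pi}\le\frac{C^{j+1}}{\sqrt t}.
\]
Expanding $h$ in the basis $h_i(x)h_j(y)$ therefore gives $\|hP_t\|_\infty\le C^d\|h\|/t$.

By~\eqref{eq:box}, there is a unique $h$ of degree at most $d$ such that $\int_{\mathcal B_t}hg\,dP_t=\int g\,dF$ for all polynomials $g$ of degree at most $d$. Set $\Pi_tF=h\one_{\mathcal B_t}P_t$. Taking $g=h$ gives $\frac12\|h\|^2\le\int h\,dG\le\|h\|\,\|G\|_{(t)}$. So $\|h\|\le2\|G\|_{(t)}$, and both bounds follow.
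\end{proof}

The next lemma writes $\phi^2$ as a sum of atoms and of remainders that heavy elements can mask.

\begin{lemma}\label{lem:transport}
Let $d\ge2$ and $\Lambda\ge1$, and put $\tau_l=(2l-1)^2\Lambda$ for $1\le l\le d-1$. There are signed measures $R_l$ with
\[
\|R_l\|_{(\tau_l)}\le\frac8{(2l-1)\tau_l}
\]
such that $\phi^2-\sum_lR_l$ is a finite sum of atoms of total price at most $(C_4d\Lambda)^{(d-1)/2}$. Here $C_4$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\gamma_l=\prod_{j\le d-1,\,j\ne l}(1-\tau_l/\tau_j)^{-1}$ be the Lagrange coefficients for evaluation at $0$. Then $\sum_l\gamma_lg(\tau_l)=g(0)$ whenever $\deg g\le d-2$. Extending the product to all $j\ne l$ increases its absolute value. The formula $\cos(\pi y/2)=\prod_{j\ge1}(1-y^2/(2j-1)^2)$, as $y\to2l-1$, then gives
\[
|\gamma_l|\le\frac4{\pi(2l-1)}.
\]
Since $\sum_l\gamma_le^{\tau_l\sigma}=1+O(\sigma^{d-1})$, we have
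\begin{equation}\label{eq:quadrature}
\phi^2\equiv\sum_l\gamma_l\,\phi^2P_{\tau_l}.
\end{equation}
Define $R_l=\gamma_l\Pi_{\tau_l}(\phi^2P_{\tau_l})$. By~\eqref{eq:orth}, $\|\phi^2P_t\|_{(t)}=\sqrt8/t$. The bound on $R_l$ follows from Lemma~\ref{lem:local}.

We now move all the terms of~\eqref{eq:quadrature} to a common level in short steps. Put $t_j=dj^2$ and $J=\lceil2\sqrt{d\Lambda}\rceil$, so that $t_J\ge\tau_{d-1}$. Fix $\tau\in\{0,\tau_1,\dots,\tau_{d-1}\}$, and let $j_0\ge1$ be least with $t_{j_0}\ge\tau$. Define
\[
F_j=\Pi_{t_j}(\phi^2P_\tau)\quad(j_0\le j\le J),\qquad
F_{j_0-1}=\begin{cases}\phi^2&\text{if }\tau=0,\\ \Pi_\tau(\phi^2P_\tau)&\text{otherwise.}\end{cases}
\]
For $j\ge j_0$ we have
\[
\phi^2P_\tau\equiv G_j:=\phi^2\sum_{i=0}^{d-2}\frac{(\tau-t_j)^i\sigma^i}{i!}\,P_{t_j}.
\]
By~\eqref{eq:orth} and $0\le\tau\le t_j$,
\[
\|G_j\|_{(t_j)}^2\le\frac8{t_j^2}\sum_{i=0}^{d-2}\frac{(2dj^2)^i}{i!}\le\frac{8e^{2d}j^{2(d-2)}}{t_j^2}.
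\]
So $\|F_j\|_\infty\le C^dj^{d-2}/t_j^2$. For the initial term, $\|F_{j_0-1}\|_\infty\le C^d/\max\{1,\tau\}^2$ and $t_{j_0}\le4d\max\{1,\tau\}$. Using also $t_j\le4t_{j-1}$ for $j\ge2$, we conclude that
\[
\|F_{j-1}-F_j\|_\infty\le C^dj^{d-2}/t_j^2\qquad(j_0\le j\le J).
\]
Both $F_{j-1}$ and $F_j$ are supported within distance $10dj$ of $t_j$ in each coordinate, and $F_{j-1}\equiv F_j$. Their difference is thus an atom of level $t=t_j+10dj\le11t_j$ and width $W=20dj$. As $W^2/t\le400d$, its price is at most $C^dj^{d-2}$. Hence $F_{j_0-1}-F_J$ is a sum of atoms of total price at most $C^dJ^{d-1}$.

Add these decompositions with coefficient $1$ for $\tau=0$ and $-\gamma_l$ for $\tau=\tau_l$. The initial terms sum to $\phi^2-\sum_lR_l$. The final terms cancel, by~\eqref{eq:quadrature} and the linearity of $\Pi_{t_J}$. The total price is at most $2dC^dJ^{d-1}\le(C_4d\Lambda)^{(d-1)/2}$.
\end{proof}

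\subsection{The hard instances}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let
\[
s=\max\{1,\lfloor1/(2\eps^2)\rfloor\},\qquad n'=ns\ge N/4,\qquad
\Lambda=\frac{(n')^{2/(3d-1)}}{C_4d}.
\]
If $n<10^6$, the claimed bound is $O(N)=O(\sqrt n/\eps^2)$. If $\Lambda<1$, it is $O(N^{2/3})$. Both cases follow from~\eqref{eq:cdvv}, so assume $n\ge10^6$ and $\Lambda\ge1$.

Suppose that a tester has sample size $m\ge1$, where
\begin{equation}\label{eq:lambda}
\lambda:=\frac{1000m}{n'}\le c_1d^{-1/3}(n')^{-\frac{d-1}{3d-1}}
\end{equation}
and $c_1\le1$ is a small absolute constant. It suffices to derive a contradiction. We build instances on $[n']$, and map them to $[n]$ by merging consecutive groups of $s$ elements. Merging preserves both $(2d+1)$-wise independence and the equality $p=q$.

\medskip
\noindent\emph{Step 1: types.}
Expand $\cosh(\lambda\phi)-1$ as the sum of $\lambda^j\phi^j/j!$ over even $j\ge2$. The terms with $j>d$ are atoms, of total price at most $C\lambda^2$. If $d\ge2$, apply Lemma~\ref{lem:transport} to the term $j=2$. This gives
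\begin{equation}\label{eq:decomp}
0.9\big(\cosh(\lambda\phi)-1\big)=\sum_a\Delta_a+\Gamma+0.45\lambda^2\sum_{l=1}^{d-1}R_l,
\qquad
\Gamma=0.9\sum_{\substack{4\le j\le d\\ j\text{ even}}}\frac{\lambda^j\phi^j}{j!}.
\end{equation}
The $\Delta_a$ are countably many nonzero atoms. By~\eqref{eq:lambda}, their total price is at most
\[
C\lambda^2(C_4d\Lambda)^{(d-1)/2}=C\lambda^2(n')^{\frac{d-1}{3d-1}}\le Cc_1\lambda .
\]

Let $\kappa=10^{-8}$, let $t(a)$ be the level of $\Delta_a$, and let $C_5$ be the absolute constant chosen in Step~2. Independently give each $i\in[n']$ a type, which determines a level $t_i$:
\begin{itemize}
\item \emph{signal}, of level $0$, with probability $0.9$;
\item \emph{atom $a$}, of level $t(a)$, with probability $\pi_a=C_5\price(\Delta_a)/t(a)$;
\item \emph{mask $l$}, of level $\tau_l$, with probability $\rho_l=\kappa\lambda/(4(2l-1)^2\tau_l)$, for $1\le l\le d-1$;
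\item \emph{plain}, of level $0$, with the remaining probability.
\end{itemize}
For small $c_1$ we have $\sum_a\pi_at(a)+\sum_l\rho_l\tau_l\le\kappa\lambda$. Nonzero levels are at least $1$, so these probabilities are valid. Let $T=\sum_it_i$. By Markov's inequality, the event
\[
\mathcal G=\{T\le10^{-6}n'\lambda\}
\]
has probability at least $0.99$. Write $\bar P$ for the average of $P_{t_i}$ over the type of $i$.

In each instance we generate two sequences of random length. We run the tester on the first $m$ entries of each, and answer EQUAL if either sequence is too short.

\medskip
\noindent\emph{Step 2: the equal instance.}
Let $p_i=q_i=(\lambda+t_i)/(n'\lambda+T)$. Each sequence has an independent $\Poi(n'\lambda+T)$ number of slots. If $\mathcal G$ fails, fill the slots with independent draws from $p$.

If $\mathcal G$ holds, tag the slots independently, using tag $i\in[n']$ with weight $2t_i$ and tag $0$ with weight $n'\lambda-T$. The numbers $K_i,K_i'$ of slots tagged $i\in[n']$ in the two sequences are then independent $\Poi(2t_i)$ variables. Draw a single variable $\xi$, independent of everything so far, with
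\[
\Pr[\xi=1]=0.9,\qquad\Pr[\xi=-9]=0.1,\qquad\text{so that }\E\xi=0.
\]
Given $\xi$ and the tags, the elements act independently. Element $i$ draws a pair $(U_i,U_i')$ and \emph{accepts} uniformly random subsets, of these sizes, of its slots in the two sequences. The law of $(U_i,U_i')$ is $\Bin(K_i,\frac12)\otimes\Bin(K_i',\frac12)$, unless $i$ is of type atom $a$. In that case, with $t=t(a)$, it is
\begin{equation}\label{eq:accept}
\Bin(K_i,\tfrac12)\otimes\Bin(K_i',\tfrac12)
+\xi\,\frac{\one[K_i,K_i'\in I_t]}{\omega_t\pi_a}\,\Delta_a ,
\end{equation}
where $I_t=[2t,2t+2\sqrt t]$ and $\omega_t=\Pr[\Poi(2t)\in I_t]^2\ge c$. A slot accepted by $i$ receives the value $i$. Every other slot receives an independent uniform element of $[n']$.

We check that~\eqref{eq:accept} is a probability law. Its total mass is one, since $\Delta_a\equiv0$. The entropy bound for binomial coefficients gives
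\[
2^{-K}\binom Kx\ge(2K)^{-1/2}e^{-4(x-K/2)^2/K}\qquad(0\le x\le K).
\]
Let $W$ be the width of $\Delta_a$. If $K_i,K_i'\in I_t$, the first term of~\eqref{eq:accept} is therefore at least $ce^{-8W^2/t}/t$ on the support of $\Delta_a$. On the other hand, $\|\Delta_a\|_\infty/\pi_a=e^{-8W^2/t}/(C_5t)$. For a large absolute $C_5$, the law~\eqref{eq:accept} thus lies pointwise between zero and twice its first term.

\medskip
\noindent\emph{Step 3: the slots are $(2d+1)$-wise independent.}
Fix types satisfying $\mathcal G$, the two lengths, and a set of at most $2d+1$ slots. Condition on the tags. Suppose that $j$ of the chosen slots carry the tag $i\in[n']$. Given $(U_i,U_i')$, the probability of any pattern of acceptances on these slots is a polynomial of degree at most $j$ in $(U_i,U_i')$, namely a product of falling factorials. If $j\le d$, then $\Delta_a$ integrates this polynomial to zero, so the pattern is uniform for both values of $\xi$.

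At most one element has $j>d$. Hence the joint law of all the chosen acceptances is an affine function of $\xi$, and its constant term is the uniform law. Since $\E\xi=0$, these acceptances are independent fair coins given the tags. The tags are independent too. So the values in the chosen slots are independent, and each equals $i$ with probability
\[
\frac{t_i+\big(T+(n'\lambda-T)\big)/n'}{n'\lambda+T}=p_i .
\]
The guarantee of the tester therefore applies for all types and all lengths at least $m$. It follows that we answer EQUAL with probability at least $2/3$, and so
\begin{equation}\label{eq:null}
\Pr[\text{EQUAL}\mid\xi=1]\ge\frac{2/3-0.1}{0.9}>0.62 .
\end{equation}

\medskip
\noindent\emph{Step 4: the far instance.}
Let $\zeta_i$ be an independent uniform sign if $i$ is of signal type, and $0$ otherwise. Put
\[
\alpha_i=t_i+\lambda(1+\zeta_i),\qquad\beta_i=t_i+\lambda(1-\zeta_i).
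\]
The two sequences consist of $\Poi(\|\alpha\|_1)$ independent draws from $\alpha/\|\alpha\|_1$ and $\Poi(\|\beta\|_1)$ independent draws from $\beta/\|\beta\|_1$.

For $g\in[n]$, let $\Sigma_g$ be the sum of the $\zeta_i$ in group $g$. Then $\E\Sigma_g^2=0.9s$ and $\E\Sigma_g^4\le3(0.9s)^2$. H\"older's inequality gives $\E|\Sigma_g|\ge0.54\sqrt s$, and $\E|\Sigma_g|=0.9$ if $s=1$. By Chebyshev's inequality, with probability at least $0.97$ the event $\mathcal G$ holds together with
\[
\Big|\sum_i\zeta_i\Big|\le10\sqrt{n'},\qquad
\sum_g|\Sigma_g|\ge n\,\E|\Sigma_1|-10\sqrt{n'}.
\]
In that case $\|\alpha\|_1$ and $\|\beta\|_1$ lie in $[0.99n'\lambda,\,1.1n'\lambda]$. The $\ell_1$ distance between the merged distributions is then at least
\[
\frac{2\lambda\sum_g|\Sigma_g|-2\lambda|\sum_i\zeta_i|}{\|\alpha\|_1}
\ge\frac{2(\E|\Sigma_1|-0.02\sqrt s)}{1.1s}\ge\eps .
\]
For the last inequality, the middle expression is $1.6$ if $s=1$, and is at least $0.9/\sqrt s\ge\eps$ otherwise. Since $n'\lambda=1000m$, both sequences are long enough except with probability $0.01$. So, on the far instance,
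\begin{equation}\label{eq:alt}
\Pr[\text{EQUAL}]\le1/3+0.04<0.38 .
\end{equation}

\medskip
\noindent\emph{Step 5: the two instances look alike.}
We compare the far instance with the equal instance conditioned on $\xi=1$, averaging over the types. In both, the law is invariant under permuting either sequence. It is therefore enough to compare the histograms on $[n']$. In the far instance the $n'$ pairs of counts are independent, each with law
\[
\nu_1=P_\lambda\big(\bar P+0.9(\cosh(\lambda\phi)-1)\big).
\]
We claim that the histogram of the conditioned equal instance is within total variation distance $0.02$ of $\nu_0^{\otimes n'}$, where
\[
\nu_0=P_\lambda\Big(\bar P+\sum_a\Delta_a\Big).
\]

Consider an ideal experiment in which the variables $K_i,K_i',U_i,U_i'$ are drawn as in Step~2 with $\xi=1$, whether or not $\mathcal G$ holds. Each sequence consists of its accepted slots and an independent $\Poi(n'\lambda)$ number of uniform values. For an element of type atom $a$, the pair $(U_i,U_i')$ has law $P_{t(a)}+\Delta_a/\pi_a$. So the ideal histogram has law exactly $\nu_0^{\otimes n'}$.

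On $\mathcal G$, the real experiment differs only in the numbers of uniform values. In the first sequence this number is $K_0+R$, where $K_0\sim\Poi(n'\lambda-T)$ is independent of the other counts and $R=\sum_{i\ge1}(K_i-U_i)$. In the ideal experiment we may write it as $K_0+R'$, with an independent $R'\sim\Poi(T)$. Given the types, $\E R=T$, because atoms have zero mass and zero first moments. Also $\Var R\le2T$, because~\eqref{eq:accept} is at most twice its first term. Hence $\E|R-R'|\le\sqrt{3T}$. Shifting a $\Poi(\theta)$ variable by one changes its law by at most $\theta^{-1/2}$ in total variation. So, given types satisfying $\mathcal G$, the two experiments differ by at most
\[
2\sqrt{3T/(n'\lambda-T)}<0.01 .
\]
Adding the probability that $\mathcal G$ fails proves the claim.

It remains to compare $\nu_0$ with $\nu_1$. By~\eqref{eq:decomp},
\[
\nu_1-\nu_0=P_\lambda\Gamma+0.45\lambda^2\sum_lP_\lambda R_l,
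\qquad\text{while}\qquad
\nu_0\ge0.9P_\lambda+\sum_l\rho_lP_\lambda P_{\tau_l}.
\]
Apply the inequality $(\sum f_j)^2/\sum g_j\le\sum f_j^2/g_j$ at each point. The same inequality shows that $\|P_\lambda R_l\|_{(\lambda+\tau_l)}\le\|R_l\|_{(\tau_l)}$. By~\eqref{eq:orth} and Lemma~\ref{lem:transport},
\[
\chi^2(\nu_1\,\|\,\nu_0)
\le\frac{\|P_\lambda\Gamma\|_{(\lambda)}^2}{0.9}+\sum_l\frac{\lambda^4\|R_l\|_{(\tau_l)}^2}{\rho_l}
\le\sum_{j=4}^d\frac{(2\lambda)^j}{j!}+\sum_l\frac{256\lambda^3}{\kappa\tau_l}
\le C\lambda^4\one_{d\ge4}+\frac{C\lambda^3}\Lambda .
\]
By~\eqref{eq:lambda}, we have $n'\lambda^3/\Lambda\le C_4c_1^3$, and $n'\lambda^4\le c_1^4$ when $d\ge4$. The quantity $1+\chi^2$ is multiplicative over products. So, for small $c_1$, the laws $\nu_0^{\otimes n'}$ and $\nu_1^{\otimes n'}$ are within $0.1$ in total variation.

The probabilities in~\eqref{eq:null} and~\eqref{eq:alt} therefore differ by at most $0.12$, a contradiction.
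\end{proof}

Since $m_{2d}(n,\eps)\ge m_{2d+1}(n,\eps)$, Proposition~\ref{prop:lower} completes the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{DGKPP21}

\bibitem[ACHST20]{ACHST20}
J.~Acharya, C.~L. Canonne, Y.~Han, Z.~Sun and H.~Tyagi.
Domain compression and its application to randomness-optimal distributed goodness-of-fit.
In \emph{COLT}, 2020.

\bibitem[AS20]{AS20}
M.~Aliakbarpour and S.~Silwal.
Testing properties of multiple distributions with few samples.
In \emph{ITCS}, 2020.

\bibitem[BFRSW13]{BFRSW13}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith and P.~White.
Testing closeness of discrete distributions.
\emph{J. ACM}, 60(1), 2013.

\bibitem[BV15]{BV15}
B.~B. Bhattacharya and G.~Valiant.
Testing closeness with unequal sized samples.
In \emph{NIPS}, 2015.

\bibitem[CDVV14]{CDVV14}
S.-O. Chan, I.~Diakonikolas, G.~Valiant and P.~Valiant.
Optimal algorithms for testing closeness of discrete distributions.
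In \emph{SODA}, 2014. arXiv:1308.3946.

\bibitem[CJKL22]{CJKL22}
C.~L. Canonne, A.~Jain, G.~Kamath and J.~Li.
The price of tolerance in distribution testing.
In \emph{COLT}, 2022.

\bibitem[CS22]{CS22}
C.~L. Canonne and Y.~Sun.
Optimal closeness testing of discrete distributions made (complex) simple.
arXiv:2204.12640, 2022.

\bibitem[DGKPP21]{DGKPP21}
I.~Diakonikolas, T.~Gouleakis, D.~M. Kane, J.~Peebles and E.~Price.
Optimal testing of discrete distributions with high probability.
In \emph{STOC}, 2021. arXiv:2009.06540.

\bibitem[DK16]{DK16}
I.~Diakonikolas and D.~M. Kane.
A new approach for testing properties of discrete distributions.
In \emph{FOCS}, 2016.

\bibitem[DKN10]{DKN10}
I.~Diakonikolas, D.~M. Kane and J.~Nelson.
Bounded independence fools degree-2 threshold functions.
In \emph{FOCS}, 2010.

\bibitem[GPSV25]{GPSV25}
S.~Garg, C.~Pabbaraju, K.~Shiragur and G.~Valiant.
Testing with non-identically distributed samples.
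\emph{Transactions on Machine Learning Research}, 2025.

\bibitem[KNW10a]{KNW10a}
D.~M. Kane, J.~Nelson and D.~P. Woodruff.
On the exact space complexity of sketching and streaming small norms.
In \emph{SODA}, 2010.

\bibitem[KNW10b]{KNW10b}
D.~M. Kane, J.~Nelson and D.~P. Woodruff.
An optimal algorithm for the distinct elements problem.
In \emph{PODS}, 2010.

\bibitem[LCS22]{LCS22}
J.~Lam-Weil, A.~Carpentier and B.~K. Sriperumbudur.
Local minimax rates for closeness testing of discrete distributions.
\emph{Bernoulli}, 28(2), 2022.

\bibitem[PT16]{PT16}
M.~P\u{a}tra\c{s}cu and M.~Thorup.
On the $k$-independence required by linear probing and minwise independence.
\emph{ACM Trans. Algorithms}, 12(1), 2016.

\bibitem[Val11]{Val11}
P.~Valiant.
Testing symmetric properties of distributions.
\emph{SIAM J. Comput.}, 40(6), 2011.

\end{thebibliography}

\end{document}
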